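\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Committing with Unverifiable Judgment:\\ The Role of Scale in Audit Oversight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Lu, and Yang (2026) compare an overseer of auditors who has a private signal with one who can commit. We study an overseer who has both, but who can commit only to menus of verification plans that depend on the audit reports. The value of such commitment depends on the number $N$ of independent engagements he oversees. When his belief has a smooth positive density, commitment is worth exactly nothing below a critical $N$, which we locate to within two engagements. For any signal, under a parameter restriction that keeps verification interior, the smallest total equilibrium shortfall from full commitment converges to an explicit constant as $N$ grows. A fixed inspection budget attains this constant when beliefs have connected support. When the density is also smooth and positive at the endpoints and the audit incentive $l$ tends to zero, the attainable share of the value of commitment tends to zero if $Nl^2\to0$ and to one if $Nl^2\to\infty$. In the first case, a suitably less informed overseer does strictly better.
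\end{abstract}

\section{Introduction}

An inspector of audits has two useful assets. Professional judgment tells him which clean opinions deserve a second look. Commitment lets him promise more verification than he will want to perform once the audits are over. \citet{gly} assign the first asset to peer review and the second to inspection by the Public Company Accounting Oversight Board (PCAOB), and they show that peer review is preferred exactly when the reviewer's signal is informative enough. They note that actual institutions have some of each asset.

We ask whether the two can be used together. The difficulty is that judgment is private. A rule can require a hundred hours of inspection, but it cannot require a hundred hours whenever the inspector feels suspicious, because he can always claim that he does not. He can only bind himself to a list of permitted inspection plans, which we call a \emph{rulebook}. When the time comes, he picks the plan he then likes best, and deterrence no longer enters his calculation.

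To study this problem, we keep the technology and payoffs of \citet{gly} and let one stakeholder oversee $N$ independent engagements. A rulebook may link the engagements in any way, depend on the audit reports, use lotteries, and waste resources. It may not depend on the private signals or on what verification later finds. The technology has no economies of scale, so any effect of $N$ works through credibility.

We obtain three results. First, when the stakeholder's belief has a smooth positive density, there is a critical number of engagements below which no rulebook, in any equilibrium, improves on unrestricted judgment. We give a formula that is within two of this number for all parameter values. For example, with uniformly distributed beliefs and an audit incentive of $l=0.1$, commitment is worthless to a stakeholder with nineteen or fewer engagements.

Second, we determine how well the best rulebook performs at large scale. This result allows any signal, and it assumes a parameter restriction that keeps verification interior. In the stakeholder's preferred equilibrium, the shortfall from full commitment is $K/N+o(1/N)$ per engagement, where $K$ solves a one-engagement minimum-variance problem. When beliefs have connected support, a simple rule attains $K$: fix total verification spending and leave its allocation to judgment.

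Third, we consider weak audit incentives, for densities that are smooth and positive on the closed unit interval. Commitment starts to have value at a scale of order $1/l$, but it captures a vanishing share of its potential as long as $N$ is small relative to $1/l^2$. In that range expertise is harmful. A stakeholder who sees only a suitable finite grading of the signal recovers, in the limit, three quarters of the potential gain. By contrast, in the Judgment Regime of \citet{gly} better information always helps.

\subsection{Related Literature}

Our paper belongs to the literature on auditing with limited commitment \citep[e.g.,][]{khalil,kulpmann}. \citet{mm} study a tax authority that can commit only to aggregate features of its audit policy. They find that this usually falls short of full commitment, and that hiring a manager under an incentive scheme closes the gap. We exclude such schemes and measure the gap that remains. \citet{ivanov} shows that a principal can gain by restricting an expert's information, and \citet{ichihashi} shows that limiting the information of uncommitted police can improve deterrence. Our grading construction applies Ivanov's idea to audit oversight.

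A rulebook is a delegation set \citep{holmstrom,am} that the stakeholder offers to his future self, as in \citet{aak} and \citet{awa}. \citet{kleiner} characterizes optimal multidimensional delegation for a given bias and a given distribution of types. The elasticity in our first result is what his virtual value yields for a proportional bias, and our use of indirect utility follows his. In our model the bias and the type distribution both depend on audit effort, and hence on the rulebook. We therefore need a comparison across all effort profiles, including asymmetric ones.

\citet{js} show that linking many decisions relaxes incentive constraints, and \citet{bk} give tight error bounds for quota mechanisms. The work closest to our second result is \citet{frankel16}; see also \citet{frankel14} on budgets. Frankel shows that an aggregate cap is approximately first best with many independent decisions, and exactly optimal with normal states and constant biases. With a constant bias such a cap already keeps the total loss bounded, so we claim neither the budget nor the rate $1/N$ as new. Our contribution is the exact constant for an arbitrary signal distribution, with a lower bound that covers every rulebook. We know of no earlier result of this kind.

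Section~\ref{s:model} presents the model and Section~\ref{s:eq} its equilibrium. Section~\ref{s:main} contains the first two results and Section~\ref{s:cs} the third. Section~\ref{s:end} discusses limitations. Proofs are in the appendix.

\section{Model Set-Up}\label{s:model}

There are $N$ independent engagements, each with its own auditor and each as in \citet{gly}. The project in engagement $j$ is good or bad with equal probability. Auditor $j$ privately chooses effort $\beta_j$ at cost $k\beta_j^2/2$. A good project always receives a clean opinion, and a bad one receives it with probability $1-\beta_j$. After a clean opinion, the stakeholder can uncover the state with probability $a_j\in[0,1]$ at cost $ca_j^2/2$. A detected audit failure costs the auditor $L$, and an undetected one costs the stakeholder $I$. The audit incentive $l=L/k$ and the verification incentive $i=I/c$ both lie in $(0,1)$. We drop the stakeholder's constant return from good projects and measure his payoff in units of $c$.

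The stakeholder privately observes a signal about each project, independent of the report given the state. We identify the signal with the probability $x_j$ of the bad state given that signal alone. The $x_j$ have a common distribution $\pi$ on $[0,1]$ with mean $1/2$, and $x$ denotes a draw from $\pi$. Whereas \citet{gly} take $\pi$ to have finite support, we allow any $\pi$.

Let $S$ be the set of engagements with clean opinions. A \textbf{rulebook} assigns to each $S$ a nonempty compact menu $M_S$ of pairs $(a,b)$, where $a\in[0,1]^S$ is a verification plan and $b\ge0$ is wasted expenditure. Lotteries are covered, because a lottery over plans is payoff-equivalent to its mean with waste equal to half its total variance. Events unfold in three dates.
\begin{itemize}
\item Date 1: the stakeholder publishes a rulebook.
\item Date 2: the auditors simultaneously choose effort, and the reports are issued.
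\item Date 3: the stakeholder sees $S$ and his signals, picks an element of $M_S$, and carries it out.
\end{itemize}

We use Perfect Bayesian Equilibrium and allow the stakeholder to mix. Let $U_N$ be the supremum, over rulebooks and their equilibria, of his expected payoff per engagement. The Judgment Regime of \citet{gly} is the rulebook that permits every plan. Their Commitment Regime permits a single plan for each $S$.

\section{Equilibrium}\label{s:eq}

\subsection{Equilibrium under a Rulebook}

If effort is $\beta$, the verification level that the stakeholder prefers at date 3 is $i$ times his posterior probability of an audit failure:
\[
y_\beta(x)=\frac{i(1-\beta)x}{1-\beta x}.
\]
Write $y_j=y_{\beta_j}(x_j)$ for $j\in S$, and set $y_j=a_j=0$ for $j\notin S$. For $\beta\in[0,l/2]$, define
\begin{gather*}
A(\beta)=E[x\,y_\beta(x)],\qquad m(\beta)=i(1-\beta)A(\beta),\qquad \kappa(\beta)=\frac{\beta}{lA(\beta)},\\
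V(\beta)=-\frac i2(1-\beta)\bigl(1-A(\beta)\bigr),\qquad
\Phi(\beta)=V(\beta)-\frac12m(\beta)\bigl(\kappa(\beta)-1\bigr)^2 .
\end{gather*}
Here $V$ is the payoff from unrestricted judgment at a given effort, $\kappa$ is the proportional markup on verification needed to induce that effort, and $\Phi$ is the payoff net of the cost of the markup. Let $\delta_j=a_j-\kappa(\beta_j)y_j$, and let $|\cdot|$ denote the Euclidean norm.

\begin{lemma}\label{l:eq}
Efforts and a date-3 strategy form an equilibrium if and only if the stakeholder minimizes $\frac12|a-y|^2+b$ over $M_S$ and
\begin{equation}\label{e:aud}
\beta_j\le l/2\quad\text{and}\quad E[y_j\delta_j]=0\qquad\text{for every }j.
\end{equation}
Condition \eqref{e:aud} says that the auditors best respond. Whenever it holds, the stakeholder's total payoff is
\begin{equation}\label{e:pay}
\sum_jV(\beta_j)-E\Bigl[\tfrac12|a-y|^2+b\Bigr]
=\sum_j\Phi(\beta_j)-E\Bigl[\tfrac12|\delta|^2+b\Bigr].
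\end{equation}
Moreover, $A$ is nonincreasing and concave, $0<A\le i/2$, $\kappa'>0$, and $V'>0$.
\end{lemma}

\subsection{Two Benchmarks}

In the Judgment Regime, $a=y$. Effort is the unique $\beta_J\in(0,l/2)$ with $\kappa(\beta_J)=1$, and the payoff per engagement is $U_J=V(\beta_J)$.

Under \emph{full commitment}, signals are verifiable and the stakeholder can bind himself to any signal-contingent plan. Let $U_F$ be his best payoff per engagement in that case. Clearly $U_J\le U_N\le U_F$.

\begin{proposition}\label{p:full}
Suppose $i(1+l)\le1$. Then $\Phi$ has a unique maximizer $\beta^*$ on $[0,l/2]$. It is interior, $\Phi''(\beta^*)<0$, and $\kappa^*=\kappa(\beta^*)$ lies in $(1,1+l)$. The plan $a_j=\kappa^*y_{\beta^*}(x_j)$ is optimal under full commitment, and $U_F=\Phi(\beta^*)>U_J$.
\end{proposition}

The restriction $i(1+l)\le1$ keeps verification below one, and it holds whenever $i\le1/2$. Full commitment scales up every ex-post choice by the same factor. With private signals, the stakeholder can undo this markup by acting as though he were slightly less suspicious. He is prevented from doing so if his possible beliefs are far enough apart.

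\begin{lemma}\label{l:grade}
Let $\beta\in[\beta_J,l/2]$ and $\lambda=\kappa(\beta)\le1/i$. Suppose that
\begin{equation}\label{e:sep}
(\lambda-1)(y+z)\le y-z\quad\text{for all $y>z$ in the support of $y_\beta(x)$.}
\end{equation}
Then $U_N\ge\Phi(\beta)$ for every $N$.
\end{lemma}

If $\pi$ has finite support, \eqref{e:sep} holds for $\beta$ slightly above $\beta_J$. Since $\Phi'(\beta_J)=V'(\beta_J)>0$, commitment then has some value even with one engagement. The next section shows that continuous judgment is different.

\section{Main Results}\label{s:main}

\subsection{The Critical Scale}

Suppose $\pi$ has a density $f$ that is positive and continuously differentiable on $(0,1)$. Let $A_J=A(\beta_J)$ and $\gamma=-A'(\beta_J)$, and define
\begin{gather}
e=\sup_{0<x<1}\Bigl\{(1-\beta_Jx)\Bigl(3+\frac{xf'(x)}{f(x)}\Bigr)-2\Bigr\},\label{e:e}\\
R(\beta)=\frac2l\cdot\frac{(1+l\gamma)(1-\beta)}{1-A_J-(1-\beta)\gamma},
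\qquad N^*=\frac{R(\beta_J)}{e}.\notag
\end{gather}
The number $e\in(0,\infty]$ is the largest elasticity of the density of the stakeholder's posterior, conditional on an audit failure, in the Judgment Regime. We set $N^*=0$ if $e=\infty$.

\begin{proposition}\label{p:scale}
Suppose $f$ is positive and continuously differentiable on $(0,1)$. For all $i,l\in(0,1)$, there is a positive integer $N^\dagger$ such that $U_N>U_J$ if and only if $N\ge N^\dagger$. It satisfies
\[
N^*-2<N^\dagger\le N^*+1 .
\]
In addition, $U_N=U_J$ whenever $Ne\le 2/l-1$.
\end{proposition}

To see why $N$ matters, consider forbidding a small ball of plans. A stakeholder whose preferred plan lies in the ball moves to its boundary, upward in some cases and downward in others. If the density of his posterior given a failure is increasing there, upward moves are more common, and effort rises. One forbidden ball affects all $N$ auditors, while its ex-post cost is paid once. The deterrence obtained per unit of cost is therefore proportional to $Ne$. The proof shows that no rulebook, however restrictive, obtains deterrence at a better rate.

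\begin{corollary}\label{c:beta}
If $\pi$ is the Beta$(\alpha,\alpha)$ distribution with $\alpha\ge1$, then $e=\alpha$. Hence $U_N=U_J$ for all $N\le(2/l-1)/\alpha$, whatever the value of $i$, and $N^*\to2/(l\alpha)$ as $i\to0$.
\end{corollary}

In particular, with a uniform signal and one engagement, commitment is worthless for all $i$ and $l$. A stakeholder who could adopt any rulebook would be content with the Judgment Regime.

\subsection{The Shortfall at Large Scale}

Now let $\pi$ be arbitrary and suppose $i(1+l)\le1$. Let $Y$ have the distribution of $y_j$ given a clean opinion and effort $\beta^*$. Denote its support by $\mathcal Y$, and let $\mu=E[Y^2]$ and $\varepsilon=\kappa^*-1$. Call a function $\sigma:\mathcal Y\to\mathbb R$ \emph{admissible} if
\[
|\sigma(y)-\sigma(z)|\le (y-z)^2/\varepsilon\qquad\text{for all }y,z\in\mathcal Y .
\]
Define
\begin{equation}\label{e:K}
K=\frac{(\kappa^*)^2}{8\mu}\ \min_{\sigma\text{ admissible}}\Var\bigl(Y^2-\sigma(Y)\bigr).
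\end{equation}
The minimum exists by the Arzel\`a--Ascoli theorem.

\begin{proposition}\label{p:limit}
Suppose $i(1+l)\le1$. For every signal distribution $\pi$,
\[
\lim_{N\to\infty}N\,(U_F-U_N)=K .
\]
\end{proposition}

The constant has a simple interpretation. If the stakeholder could be paid for reporting his belief, the payments that implement full commitment would be
\[
\tau(y)=\tfrac12\kappa^*\varepsilon\bigl(y^2-\sigma(y)\bigr)
\]
with $\sigma$ admissible. A rulebook must pay in kind, by letting him do less verification. With $n$ clean opinions, the total payment due fluctuates by about $\sqrt{n\Var\tau}$. Moving the plan one unit toward $y$ is worth about $\varepsilon\sqrt{n\mu}$ to him at date 3. A distortion of bounded size is thus enough, and it costs $\Var\tau/(2\varepsilon^2\mu)$. The proposition shows that this heuristic gives the exact limit and that lotteries and waste cannot improve on it.

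\begin{corollary}\label{c:budget}
Suppose $i(1+l)\le1$.
\begin{enumerate}
\item If the support of $\pi$ is an interval, then $K=(\kappa^*)^2\Var(Y^2)/(8\mu)$. The total shortfall tends to $K$ in an equilibrium of a \emph{budget} rulebook, which fixes spending $\frac12|a|^2$ as a function of $N$ and $|S|$ and imposes nothing else.
\item If the support is not an interval, then $K<(\kappa^*)^2\Var(Y^2)/(8\mu)$.
\item $K=0$ if and only if $\varepsilon(y+z)\le y-z$ for all $y>z$ in $\mathcal Y$. In that case $U_N=U_F$ for every $N$.
\end{enumerate}
\end{corollary}

A budget works because the stakeholder's date-1 and date-3 preferences agree on the proportions in which verification should be allocated. They disagree only on its total. Part 3 gives a dichotomy: either one engagement is already enough for full commitment, or the total shortfall has a positive limit.

\section{Comparative Statics and Empirical Implications}\label{s:cs}

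We next vary the audit incentive and the scale together, and we ask whether the stakeholder wants all of his information. A \emph{grading} partitions $[0,1]$ into finitely many intervals. It is common knowledge that a stakeholder with a grading learns only which interval contains $x_j$. Below, $U_J$, $U_F$, and $U_N$ continue to refer to the original signal.

\begin{proposition}\label{p:weak}
Suppose $f$ is positive and continuously differentiable on the closed interval $[0,1]$. Fix $i$, let $l\to0$, and let $N$ vary with $l$.
\begin{enumerate}
\item If $Nl^2\to0$, then $(U_N-U_J)/(U_F-U_J)\to0$.
\item If $Nl^2\to\infty$, then $(U_N-U_J)/(U_F-U_J)\to1$.
\item There are gradings, and rulebooks that treat each engagement separately, with equilibrium payoffs $\hat U$ per engagement such that $(\hat U-U_J)/(U_F-U_J)\to3/4$.
\end{enumerate}
In particular, if $Nl^2\to0$, then $\hat U>U_N$ for all sufficiently small $l$.
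\end{proposition}

A grading gives up some accuracy in allocating verification. In exchange, the stakeholder's possible beliefs are far enough apart that he no longer wants to shade his assessment downward. Rules and limited expertise are complements here: without a rulebook, a less informative signal cannot help \citep{gly}.

\subsection*{Empirical Implications}

The results suggest a reason, beyond independence, why a centralized inspector and a peer reviewer might work under different rules. When judgment is continuous, a reviewer with few engagements may gain nothing from restrictions on his discretion. A body with many engagements can obtain nearly all the gain from commitment by fixing its total spending. Fixed budgets combined with discretionary, risk-based allocation should therefore be more common among large oversight bodies. Small bodies that do use rules should tend to pair them with coarse risk assessments.

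\section{Conclusions}\label{s:end}

When judgment is unverifiable, the value of commitment depends on how many engagements one overseer handles. We have located the scale at which that value becomes positive for smooth signals, and found the exact limiting shortfall for arbitrary signals when verification is interior.

Several questions remain. Our constructions select the stakeholder's preferred equilibrium, although our upper bounds on his payoff cover all equilibria. We do not identify the optimal rulebook at intermediate scales, and we do not show that three quarters is the best share a grading can achieve. Rewards for detected failures, sequential inspection, and correlated engagements are outside the model.

\appendix
\section{Proofs}

We write $1_j$ for the indicator of $j\in S$. By Bayes' rule,
\begin{equation}\label{e:law}
E[1_j\varphi(x_j)]=E[(1-\beta_jx)\varphi(x)]
\end{equation}
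for bounded $\varphi$. The pairs $(1_j,x_j)$ are independent across $j$. The letter $C$ denotes positive constants that do not depend on $N$.

\subsection{Proof of Lemma \ref{l:eq}}

The posterior probability of a failure in engagement $j$ is $y_j/i$. The date-3 payoff is therefore
\[
-\sum_jy_j(1-a_j)-\tfrac12|a|^2-b=\sum_j\bigl(\tfrac12y_j^2-y_j\bigr)-\tfrac12|a-y|^2-b .
\]
By \eqref{e:law}, $E[y_j]=i(1-\beta_j)/2$ and $E[y_j^2]=m(\beta_j)$. This gives the stakeholder's condition and the left side of \eqref{e:pay}.

Let $\bar a_j$ be the expectation of $a_j$ given a failure in engagement $j$. It does not change when auditor $j$ deviates. She minimizes $\frac12(1-\beta)\bar a_jL+\frac12k\beta^2$, so her unique best response is $l\bar a_j/2\le l/2$. Now $E[y_ja_j]=i(1-\beta_j)\bar a_j/2$ and $\kappa(\beta_j)m(\beta_j)=i\beta_j(1-\beta_j)/l$. Hence $\beta_j=l\bar a_j/2$ is equivalent to \eqref{e:aud}. Expanding $a_j-y_j=(\kappa(\beta_j)-1)y_j+\delta_j$ then gives the right side of \eqref{e:pay}.

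Finally, $0<A\le i/2$ because $y_\beta\le i$ and $E[x]=1/2$. Also
\[
A'(\beta)=-iE\Bigl[\frac{x^2(1-x)}{(1-\beta x)^2}\Bigr]
\]
is nonpositive and nonincreasing, so $\kappa'>0$. With $p=y_\beta(x)/i$,
\begin{equation}\label{e:Ap}
-(1-\beta)A'(\beta)=iE[xp(1-p)]\le A(1-2A/i)\le A(1-2A).
\end{equation}
The first inequality is Jensen's, under the probability measure $2x\,\pi(dx)$, for which $p$ has mean $2A/i$. Thus $V'=\frac i2\bigl(1-A+(1-\beta)A'\bigr)\ge\frac i2(1-2A)>0$.

\subsection{Proof of Proposition \ref{p:full}}

Let $H(\beta)=E[x^2/(1-\beta x)]$ and $\Psi=\beta^2/(2H)$. Since $A=i(1-\beta)H$,
\[
\Phi=-\frac{i(1-\beta)}2+\frac{i\beta(1-\beta)}l-\frac{\Psi}{l^2},
\qquad l^2\Phi'=il\Bigl(1+\frac l2-2\beta\Bigr)-\Psi' .
\]
Let $v$ and $s^2$ be the mean and variance of $\beta x/(1-\beta x)$ under the probability measure proportional to $x^2(1-\beta x)^{-1}\pi(dx)$. This variable lies in $[0,\rho]$, where $\rho=\beta/(1-\beta)<1$. Hence $s^2\le v(\rho-v)\le2(\rho-v)$. Differentiation gives, for $\beta>0$,
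\[
\Psi'=\frac\beta H\Bigl(1-\frac v2\Bigr)>0,\qquad
\Psi''=\frac{1-2v-s^2}{H}\ge\frac{1-2\rho}{H}.
\]
If $\Psi''<0$, then $1/3<\beta<1/2$ and
\[
\frac{\Psi''}{\Psi'}\ge\frac{1-3\beta}{\beta(1-3\beta/2)}>-\frac{2}{3/2-2\beta}\ge-\frac{2}{1+l/2-2\beta}.
\]
The strict inequality is equivalent to $(1-2\beta)(1-\beta)>0$. So, whatever the sign of $\Psi''$, the ratio $\Psi'/(1+l/2-2\beta)$ has a positive derivative on $(0,l/2]$. It follows that $\Phi'$ has at most one zero, that it passes from positive to negative there, and that $\Phi''<0$ at that point.

We have $\Phi'(\beta_J)=V'(\beta_J)>0$. On the other hand, if $\kappa(\beta)\ge1+l$, then
\[
\frac li\Phi'=1+\frac l2-2\beta-\kappa(\beta)(1-\beta)\Bigl(1-\frac v2\Bigr)
\le1+\frac l2-2\beta-(1+l)\Bigl(1-\frac{3\beta}2\Bigr)\le l\Bigl(\beta-\frac12\Bigr)<0 .
\]
This applies at $\beta=l/2$, where $\kappa\ge1/i\ge1+l$. Thus the zero $\beta^*$ exists and $1<\kappa^*<1+l$. The plan $\kappa^*y_{\beta^*}$ is feasible and has $\delta=0$. By \eqref{e:pay}, it is optimal.

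\subsection{Proof of Lemma \ref{l:grade}}

In each clean engagement, permit the levels $\lambda z$ with $z$ in the support of $y_\beta(x)$. For $z>y$, the level $\lambda z$ is farther from $y$ than $\lambda y$ is. For $z<y$, condition \eqref{e:sep} reads $\lambda y-y\le y-\lambda z$. So $a=\lambda y$ is a best response, $\delta=0$, and Lemma~\ref{l:eq} applies.

\subsection{Proof of Proposition \ref{p:scale} and Corollary \ref{c:beta}}

The proof has five steps. The first three bound the gain from any rulebook, the fourth constructs a profitable rulebook, and the fifth compares the two bounds. For $z\in\mathbb R^S$, let
\[
w_S(z)=\min_{(a,b)\in M_S}\tfrac12|a-z|^2+b\ \ge0 .
\]
Write $w=w_S(y)$ and $W=E[w]$. Let $D(\beta)=m(\beta)(\kappa(\beta)-1)=i(1-\beta)(\beta/l-A(\beta))$. By Lemma~\ref{l:eq}, an equilibrium has total payoff $\sum_jV(\beta_j)-W$, and auditor $j$'s condition is
\begin{equation}\label{e:D}
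D(\beta_j)=E[y_j(a_j-y_j)].
\end{equation}
In Steps 1--3 we assume $e<\infty$.

\subsubsection*{Step 1: A scaling inequality}
Let $g_\beta$ be the density of $y_j$ on the event $j\in S$ when effort is $\beta$, extended by zero outside $(0,i)$. At $y=y_\beta(x)$, equation \eqref{e:law} gives $yg_\beta(y)=x(1-\beta x)^2f(x)$. Since $d\log x/d\log y=1-\beta x$,
\[
e_\beta(y):=\frac{(yg_\beta(y))'}{g_\beta(y)}=(1-\beta x)\Bigl(3+\frac{xf'(x)}{f(x)}\Bigr)-2 .
\]
If $e_\beta\le e$ throughout $(0,i)$, then $y^{1-e}g_\beta(y)$ is nonincreasing on $(0,\infty)$. A change of variables yields
\begin{equation}\label{e:scal}
\int\varphi(\lambda y)g_\beta(y)\,dy\ge\lambda^{-e}\int\varphi(y)g_\beta(y)\,dy
\qquad(\varphi\ge0,\ \lambda\ge1).
\end{equation}
This holds at $\beta_J$ by \eqref{e:e}. Take $\varphi(y)=(i-y)_+$ and differentiate at $\lambda=1$. Because $\int yg_{\beta_J}=i(1-\beta_J)/2$ and $\int(i-y)g_{\beta_J}=i/2$, we get
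\begin{equation}\label{e:elow}
e\ge1-\beta_J\ge1-A_J>0 .
\end{equation}
For fixed $x$, the expression $e_\beta+2$ is either negative or nonincreasing in $\beta$. Hence $e_\beta\le e$, and \eqref{e:scal} holds, for all $\beta\ge\beta_J$.

\subsubsection*{Step 2: The cost of deterrence}
Suppose $\beta_j\ge\beta_J$. Let $y^\lambda$ be $y$ with its $j$th coordinate multiplied by $\lambda>1$. The option chosen at $y$ is available at $y^\lambda$, so
\[
w_S(y^\lambda)\le w-(\lambda-1)y_j(a_j-y_j)+\tfrac12(\lambda-1)^2y_j^2 .
\]
Multiply by $1_j$ and take expectations. Applying \eqref{e:scal} conditionally on the other engagements, and using \eqref{e:D}, we obtain
\[
\lambda^{-e}E[1_jw]\le E[1_jw]-(\lambda-1)D(\beta_j)+\tfrac12(\lambda-1)^2m(\beta_j).
\]
Dividing by $\lambda-1$ and letting $\lambda\downarrow1$ gives $D(\beta_j)\le eW$.

\subsubsection*{Step 3: The benefit of deterrence}
For $\beta\in(\beta_J,l/2]$, let $\tilde\gamma=(A_J-A(\beta))/(\beta-\beta_J)$. Concavity of $A$ gives $\tilde\gamma\ge\gamma$. Using $\beta_J=lA_J$,
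\[
V(\beta)-U_J=\frac i2(\beta-\beta_J)\bigl(1-A_J-(1-\beta)\tilde\gamma\bigr),\qquad
D(\beta)=\frac il(\beta-\beta_J)(1-\beta)(1+l\tilde\gamma).
\]
Both are positive, and $R$ is positive and decreasing on $[\beta_J,l/2]$. Therefore
\begin{equation}\label{e:ratio}
\frac{D(\beta)}{V(\beta)-U_J}\ge R(\beta)\ge R(l/2)\ge\frac2l-1,
\end{equation}
and the ratio on the left tends to $R(\beta_J)$ as $\beta\downarrow\beta_J$. Engagements with $\beta_j\le\beta_J$ have $V(\beta_j)\le U_J$. By Step 2, every equilibrium thus satisfies
\[
\sum_jV(\beta_j)-W-NU_J\le\Bigl(\frac{Ne}{R(l/2)}-1\Bigr)W .
\]
So $U_N=U_J$ whenever $Ne\le R(l/2)$, and in particular whenever $Ne\le2/l-1$.

\subsubsection*{Step 4: A profitable rulebook}
Suppose $N>N^*$, where now $e=\infty$ is allowed. Choose $y^\circ\in(0,i)$ such that $e^\circ=e_{\beta_J}(y^\circ)$ satisfies $Ne^\circ>R(\beta_J)$. When all opinions are clean, forbid the open ball of radius $r$ around $o=(y^\circ,\dots,y^\circ)$, with $r$ so small that its closure lies in $(0,i)^N$. Impose no other restriction and no waste.

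When all opinions are clean, $w=\frac12(r-|y-o|)_+^2$ and $a=y-\nabla w$ almost surely. Otherwise $w=0$. If all efforts equal $\beta$, integration by parts gives
\[
E[y_j(a_j-y_j)]=E[w\,e_\beta(y_j)]=:Q_r(\beta),
\]
which does not depend on $j$. The function $Q_r$ is continuous, tends to zero uniformly as $r\to0$, and is positive at $\beta_J$ for small $r$. Also $D(\beta_J)=0$, and $D>0$ above $\beta_J$. By the Intermediate Value Theorem, there are solutions $\beta_r>\beta_J$ of $D=Q_r$ with $\beta_r\to\beta_J$. These are equilibria by \eqref{e:D}. In them $W>0$ and $D(\beta_r)=(e^\circ+o(1))W$. The total gain over the Judgment Regime is
\[
N\bigl(V(\beta_r)-U_J\bigr)-W=\Bigl(\frac{Ne^\circ}{R(\beta_J)}-1+o(1)\Bigr)W,
\]
which is positive for small $r$.

\subsubsection*{Step 5: The threshold}
If $U_N>U_J$, then $U_{N+1}>U_J$, because the added engagement can be left unrestricted. So $N^\dagger$ exists, and $N^\dagger\le N^*+1$ by Step 4. This settles the case $e=\infty$. Otherwise $N^\dagger>R(l/2)/e$ by Step 3.

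Put $t=1-2A_J\in(0,1)$ and $d=(1-\beta_J)\gamma$. By \eqref{e:Ap}, $d\le t(1-t)/2$. Since $l/2-\beta_J=lt/2$ and $l\gamma(1-A_J)\le d$,
\[
R(\beta_J)-R(l/2)=\frac{t(1+l\gamma)(1-A_J)}{(1-A_J-d)\bigl(1-A_J-(1-l/2)\gamma\bigr)}
\le\frac{t(1-A_J+d)}{(1-A_J-d)^2}\le\frac{2t(1+2t-t^2)}{(1+t^2)^2}.
\]
We have $1+2t-t^2\le\frac54(1+t)$ and $(1+t^2)^2\ge3t$. By \eqref{e:elow}, $e\ge(1+t)/2$. Hence $N^*-R(l/2)/e\le5/3$, which proves the proposition.

For the Beta$(\alpha,\alpha)$ density with $\alpha\ge1$,
\[
3+\frac{xf'(x)}{f(x)}=\frac{\alpha+2-(2\alpha+1)x}{1-x}\le\alpha+2,
\]
with equality in the limit $x\to0$. So $e=\alpha$. As $i\to0$, the numbers $A_J$, $\beta_J$, and $\gamma$ tend to zero, and $R(\beta_J)\to2/l$. This proves the corollary.

\subsection{Proof of Proposition \ref{p:limit}}

Steps 1 and 2 show that no rulebook does better than $K$. Steps 3--5 construct rulebooks that approach $K$. Throughout, $\kappa$ stands for $\kappa^*$, $y(x)=y_{\beta^*}(x)$, and $P=1-\beta^*/2>3/4$ is the probability of a clean opinion at $\beta^*$.

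\subsubsection*{Step 1: Any sequence of rulebooks yields an admissible function}
Take rulebooks and equilibria, along a sequence $N\to\infty$, whose total shortfalls $\Gamma_N$ from $NU_F$ converge to a finite limit $\Gamma$. We must show $\Gamma\ge K$. Subtracting a constant from all waste levels in a menu leaves incentives unchanged, so we may assume that each menu has an option with $b=0$. Every chosen option then has $b\le N/2$. Let $\Lambda=\frac12|\delta|^2+b$, so that $0\le\Lambda\le CN$. By \eqref{e:pay},
\[
\Gamma_N=\sum_j\bigl(\Phi(\beta^*)-\Phi(\beta_j)\bigr)+E[\Lambda].
\]
By Proposition~\ref{p:full}, $\Phi(\beta^*)-\Phi(\beta)\ge(\beta-\beta^*)^2/C$ on $[0,l/2]$. Hence
\begin{equation}\label{e:close}
E[\Lambda]\le\Gamma_N,\qquad \frac1N\sum_j|\beta_j-\beta^*|\le\frac{C}{\sqrt N}.
\end{equation}

Write $\kappa_j=\kappa(\beta_j)$ and $\varepsilon_j=\kappa_j-1$, and define
\[
T=-\sum_j\varepsilon_jy_j\delta_j-\Lambda .
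\]
Suppose the stakeholder's vector is $y$ and he takes the option chosen at $y'$, with the same $S$. Let $\delta'$ and $T'$ be the values of $\delta$ and $T$ at $y'$. Up to terms that do not depend on his choice, his payoff is
\[
y\cdot a'-\tfrac12|a'|^2-b'=\sum_j\bigl(\kappa_jy_jy_j'-\tfrac12\kappa_j^2y_j'^2\bigr)+(y-y')\cdot\delta'+T'.
\]
Let $T_j(x)$ and $\bar\delta_j(x)$ be the expectations of $T$ and $\delta_j$ given $j\in S$ and $x_j=x$. Define
\[
s_j(x)=T_j(x)-\tfrac12\kappa_j\varepsilon_jy_{\beta_j}(x)^2-c_j,
\]
where the constant $c_j$ makes $s_j$ vanish at a fixed point of the support of $\pi$. The stakeholder cannot gain by acting as though $x_j$ were $x'$ instead of $x$. Averaging this constraint over the other engagements and rearranging gives
\[
s_j(x')-s_j(x)\le\tfrac12\kappa_j\bigl(y_{\beta_j}(x)-y_{\beta_j}(x')\bigr)^2+|\bar\delta_j(x')| .
\]
In particular, the $s_j$ are uniformly bounded. Let $\bar s_N=\frac1N\sum_js_j$ and $d_N=\frac1N\sum_j|\bar\delta_j|$. Both $\kappa(\beta)$ and $y_\beta(x)$ are Lipschitz in $\beta$, uniformly in $x$. By \eqref{e:close},
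\begin{equation}\label{e:equi}
|\bar s_N(x')-\bar s_N(x)|\le\tfrac12\kappa\bigl(y(x)-y(x')\bigr)^2+d_N(x)+d_N(x')+C/\sqrt N .
\end{equation}

By \eqref{e:law} and Jensen's inequality, $\int d_N^2\,d\pi\le2E|\delta|^2/N\to0$. Pass to a subsequence along which $d_N\to0$ on a set $\mathcal X_0$ of full $\pi$-measure, and $\bar s_N$ converges on a countable dense subset of $\mathcal X_0$. By \eqref{e:equi}, $\bar s_N$ then converges on all of $\mathcal X_0$. Its limit extends to a function $s$ on the support of $\pi$ with
\[
|s(x')-s(x)|\le\tfrac12\kappa\bigl(y(x)-y(x')\bigr)^2 .
\]
Thus $\sigma(y(x))=-2s(x)/(\kappa\varepsilon)$ is admissible. Put $\tau(x)=s(x)+\frac12\kappa\varepsilon y(x)^2$, and let $v$ be its variance given a clean opinion at effort $\beta^*$. Then $v=\frac14\kappa^2\varepsilon^2\Var(Y^2-\sigma(Y))$, so
\begin{equation}\label{e:v}
v\ge2\varepsilon^2\mu K .
\end{equation}

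\subsubsection*{Step 2: The lower bound}
Let $\bar\tau_j=E[\tau(x_j)\mid j\in S]$ and $Z=\sum_j1_j(\tau(x_j)-\bar\tau_j)$. The summands are independent, bounded, and centered. By \eqref{e:law},
\[
E[TZ]=\sum_j\int(1-\beta_jx)\,T_j(x)\bigl(\tau(x)-\bar\tau_j\bigr)\,\pi(dx).
\]
The constants $c_j$ contribute nothing to this sum. So \eqref{e:close} and bounded convergence of $\bar s_N$ give
\[
E[TZ]=N(Pv+o(1)),\qquad E[Z^2]=N(Pv+o(1)).
\]
Let $B=\sum_j\varepsilon_j^2y_j^2$. By independence,
\[
E[BZ^2]=E[B]\,E[Z^2]+O(N)=N^2\bigl(P^2\varepsilon^2\mu v+o(1)\bigr).
\]
By Hoeffding's inequality,
\[
E[\Lambda|Z|]\le N^{2/3}E[\Lambda]+CN^2\Pr(|Z|>N^{2/3})=o(N).
\]
Since $|T|\le\sqrt B\,|\delta|+\Lambda$ and $E|\delta|^2\le2\Gamma_N$, the Cauchy--Schwarz inequality gives
\[
E[TZ]\le\sqrt{2\Gamma_N}\sqrt{E[BZ^2]}+o(N).
\]
Dividing by $NP$ and taking limits, $v\le\sqrt{2\Gamma\varepsilon^2\mu v}$. With \eqref{e:v}, this proves $\Gamma\ge K$.

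\subsubsection*{Step 3: Approximation by step functions}
Let $\sigma^*$ attain the minimum in \eqref{e:K}, and fix $\eta\in(0,1)$. Cut $\mathcal Y$ at each gap of length at least $\eta$. This gives finitely many compact cells, at distance at least $\eta$ from each other. Let $\tilde\sigma$ be constant on cells, equal to $\sigma^*$ at $\min\mathcal Y$, and have the same increment as $\sigma^*$ across each of these gaps. It is admissible, because a sum of squared gap lengths is at most the square of their sum.

Any two points of a cell are joined by an increasing chain in the cell with steps of at most $2\eta$. Summing the admissibility inequality along such chains gives $|\tilde\sigma-\sigma^*|\le2\eta/\varepsilon$. Let $\sigma$ be $(1-\eta)\tilde\sigma$, shifted so that $E[\sigma(Y)]=0$, and let
\[
K_\eta=\frac{\kappa^2}{8\mu}\Var\bigl(Y^2-\sigma(Y)\bigr).
\]
Then $K_\eta\to K$ as $\eta\to0$. It suffices to find equilibria whose total shortfall tends to $K_\eta$.

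\subsubsection*{Step 4: The menus}
Let $n=|S|$. If $n<N/2$, permit only $a=0$. If $n\ge N/2$, call $z\in\mathcal Y^S$ \emph{typical} when
\[
\bigl||z|^2-n\mu\bigr|\le n^{3/5}\quad\text{and}\quad\Bigl|\sum_{j\in S}\sigma(z_j)\Bigr|\le n^{3/5}.
\]
For a parameter $t\in[-1,1]$, permit the plans $\rho(z)z/|z|$ with $z$ typical, where
\[
\rho(z)=\kappa\sqrt{n\mu}+\frac{\kappa}{2\sqrt{n\mu}}\sum_{j\in S}\sigma(z_j)+t .
\]
There is no waste. All estimates below are uniform in $t$ and in typical vectors. We have $|z|=\sqrt{n\mu}+O(n^{1/10})$ and $\rho(z)=\kappa\sqrt{n\mu}+O(n^{1/10})$. Since $\kappa i<1$, the plans are feasible for large $N$.

We claim that a stakeholder with typical $y$ has the unique best plan $\rho(y)y/|y|$. Put $\lambda=|y|/|z|=1+o(1)$. For the plan indexed by $z$,
\[
y\cdot a-\tfrac12|a|^2=\rho(z)|y|-\tfrac12\rho(z)^2-\frac{\rho(z)}{2|y|}\,|\lambda z-y|^2 .
\]
His gain from choosing $z$ rather than $y$ is therefore
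\begin{equation}\label{e:dev}
\bigl(\rho(z)-\rho(y)\bigr)\Bigl(|y|-\frac{\rho(z)+\rho(y)}2\Bigr)-\frac{\rho(z)}{2|y|}\,|\lambda z-y|^2 .
\end{equation}
Let $\Delta$ be the sum of $(z_j-y_j)^2$ over those $j$ for which $z_j$ and $y_j$ lie in different cells. The first term of \eqref{e:dev} is at most
\[
\frac{\kappa(1-\eta)\Delta}{2\varepsilon\sqrt{n\mu}}\,\bigl(\varepsilon+o(1)\bigr)\sqrt{n\mu}=\frac\kappa2\bigl(1-\eta+o(1)\bigr)\Delta .
\]
In each of those coordinates $|z_j-y_j|\ge\eta$, so $|\lambda z-y|^2\ge(1-o(1))\Delta$. The subtracted term is thus at least $\frac\kappa2(1-o(1))\Delta$. For large $N$, the gain is negative whenever $\Delta>0$. If $\Delta=0$, then $\rho(z)=\rho(y)$, and the gain is negative unless $\lambda z=y$, in which case the two plans coincide. This proves the claim.

\subsubsection*{Step 5: Equilibrium and payoff}
Let all efforts equal $\beta^*$, and let the stakeholder use any best response. By Hoeffding's inequality, the event that $n<N/2$ or $y$ is not typical has probability at most $C\exp(-N^{1/5}/C)$. Since $|\delta|^2$ and $|y\cdot\delta|$ are at most $CN$, this event contributes $o(1)$ to their expectations.

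Outside that event, $\delta=(\rho(y)-\kappa|y|)\,y/|y|$. Expanding $|y|$ around $\sqrt{n\mu}$ gives
\[
\rho(y)-\kappa|y|=t-\xi+O(n^{-3/10}),\qquad
\xi=\frac{\kappa}{2\sqrt{n\mu}}\sum_{j\in S}\bigl(y_j^2-\mu-\sigma(y_j)\bigr).
\]
Given $S$, the variable $\xi$ has mean zero and variance $2K_\eta$. Hence, uniformly in $t$ and in the best response,
\begin{equation}\label{e:two}
E[y\cdot\delta]=(t+o(1))\,E\sqrt{n\mu},\qquad
\tfrac12E|\delta|^2=K_\eta+\tfrac12t^2+o(1).
\end{equation}

As the mixed best response varies, $E[y\cdot\delta]$ ranges over a compact interval $[q_-(t),q_+(t)]$. By the Maximum Theorem and Fatou's lemma, $q_-$ is lower semicontinuous and $q_+$ is upper semicontinuous. The sets $\{q_+<0\}$ and $\{q_->0\}$ are therefore disjoint and open in $[-1,1]$. By \eqref{e:two}, they contain $-1$ and $1$, respectively, for large $N$. Some $t_N$ lies in neither set. At $t_N$ some best response has $E[y\cdot\delta]=0$, and \eqref{e:two} forces $t_N\to0$.

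The rulebook is symmetric, so we may average this best response over all relabelings of the engagements. Then $E[y_j\delta_j]=0$ for every $j$. By Lemma~\ref{l:eq}, we have an equilibrium with total shortfall $\frac12E|\delta|^2\to K_\eta$. This completes the proof.

\subsection{Proof of Corollary \ref{c:budget}}

\textbf{Part 1.} On an interval, an admissible function has zero derivative and is constant. This gives $K$. Take $\sigma=0$ in Step 4 above, and for $n\ge N/2$ enlarge the menu to
\[
\{a\in[0,1]^S:\ |a|=\kappa\sqrt{n\mu}+t\}.
\]
A typical $y$ still chooses $\rho(y)y/|y|$, which is the point of the sphere nearest to $y$. The menu varies continuously with $t$, since a plan can be moved along the segment toward $0$ or toward $(1,\dots,1)$. Step 5 therefore applies unchanged.

\textbf{Part 2.} Let $\sigma$ be a small positive multiple of the indicator of the part of $\mathcal Y$ above a gap. It is admissible and has positive covariance with $Y^2$. For a small enough multiple, $\Var(Y^2-\sigma(Y))<\Var(Y^2)$.

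\textbf{Part 3.} By continuity, $K=0$ if and only if $y\mapsto y^2$ is admissible, which is the stated condition. Lemma~\ref{l:grade} then gives $U_N\ge\Phi(\beta^*)=U_F$.

\subsection{Proof of Proposition \ref{p:weak}}

We first expand the payoff from a proportional markup, and then prove the three parts. Take $l$ small enough that $i(1+l)\le(1+i)/2$. Constants in this proof depend on neither $l$ nor $N$.

\subsubsection*{Step 1: An expansion}
Let $A_0=A(0)=iE[x^2]$ and $u_0=V'(0)/i\in(0,1/2]$. Consider a signal, marked by hats, that satisfies
\begin{equation}\label{e:Ahat}
\hat A(\beta)=A(\beta)-dA_0l^2+o(l^2)\quad\text{uniformly on }[0,l/2]
\end{equation}
for a constant $d\ge0$. For $u\in[0,1]$, let $\beta$ solve $\hat\kappa(\beta)=1+ul$. Subtracting $\beta_J=lA(\beta_J)$ from $\beta=(1+ul)l\hat A(\beta)$ gives $\beta-\beta_J=uA_0l^2+O(l^3)$. Also
\[
\hat V(\beta)=V(\beta)-\tfrac12idA_0l^2+o(l^2),\qquad \hat m(\beta)=iA_0+O(l).
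\]
Hence, uniformly in $u$,
\begin{equation}\label{e:exp}
\hat\Phi(\beta)-U_J=iA_0l^2\Bigl(uu_0-\frac{u^2}2-\frac d2\Bigr)+o(l^2).
\end{equation}
For the original signal $d=0$, and $\kappa^*\in(1,1+l)$ by Proposition~\ref{p:full}. Maximizing over $u$ yields
\begin{equation}\label{e:UF}
U_F-U_J=\tfrac12iA_0u_0^2l^2+o(l^2).
\end{equation}

\subsubsection*{Step 2: Proof of Part 1}
Use the notation of the proof of Proposition~\ref{p:scale}. The densities $g_\beta$ are bounded above and away from zero on $(0,i)$ and have bounded derivatives, uniformly in $\beta\le1/2$. Take any equilibrium. The function $w_S$ is Lipschitz on $[0,i]^S$, and almost surely $\nabla w_S(y)=y-a$, so $|\nabla w|^2\le2w$. The Poincar\'e inequality on an interval, combined with the Efron--Stein inequality, gives
\begin{equation}\label{e:poin}
\Var(w\mid S)\le C\,E[w\mid S].
\end{equation}

Fix $\eta>0$. Choose a smooth $\chi:[0,i]\to[0,1]$, vanishing near both endpoints, with $\int y^2(1-\chi)^2g_\beta\le\eta^2$ for all $\beta$. Let $\mathcal J=\{j:\beta_j>\beta_J\}$. In \eqref{e:D}, split the factor $y_j$ into $y_j(1-\chi)$ and $y_j\chi$. Apply Cauchy--Schwarz to the first part and integrate the second by parts. This gives
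\[
\sum_{j\in\mathcal J}D(\beta_j)\le\eta\sqrt{2NW}+E[wZ],\qquad
Z=\sum_{j\in\mathcal J\cap S}\frac{(y\chi g_{\beta_j})'(y_j)}{g_{\beta_j}(y_j)} .
\]
Given $S$, the summands of $Z$ are independent, centered, and bounded by a constant that depends on $\eta$. So $E[Z^4\mid S]\le C_\eta N^2$. We can therefore choose $h=h(\eta)$ such that $Z_+=(Z-h\sqrt N)_+$ satisfies $E[Z_+^2\mid S]\le\eta^2N$. By \eqref{e:poin},
\[
E[wZ]\le h\sqrt N\,W+E[wZ_+]\le(h+\eta)\sqrt N\,W+\eta\sqrt{CNW}.
\]
By \eqref{e:ratio}, $V(\beta_j)-U_J\le lD(\beta_j)$ for $j\in\mathcal J$. If $Nl^2\to0$, then eventually $l(h+\eta)\sqrt N\le1/2$. The total gain over the Judgment Regime is then at most
\[
Cl\eta\sqrt{NW}-\tfrac12W\le\tfrac12C^2\eta^2l^2N,
\]
where $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, $U_N-U_J=o(l^2)$. Part 1 follows from \eqref{e:UF}.

\subsubsection*{Step 3: Proof of Part 2}
Use the budget rulebook from the proof of Corollary~\ref{c:budget}. Its analysis requires no lower bound on $\varepsilon$. The error terms in \eqref{e:two} depend only on positive lower bounds for $\mu$ and $1-\kappa^*i$, and these hold uniformly for small $l$. Hence $U_F-U_N\le C/N$ for all $N$ above a bound that does not depend on $l$. Part 2 follows from \eqref{e:UF}.

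\subsubsection*{Step 4: Proof of Part 3}
Let $u=3u_0/4$ and $\omega=1+2ul+l^{3/2}$. Cut $[0,1]$ at $\omega^{-1},\omega^{-2},\dots$, stopping at the first cut point below $l$. Let $\hat x$ be the expectation of $x$ given its interval.

Apart from the lowest, an interval with midpoint $z$ has length $2ulz(1+o(1))$. Since $f$ is positive and Lipschitz, the conditional mean on it is $z(1+O(l^2))$ and the conditional variance is $\frac13u^2l^2z^2(1+o(1))$, uniformly over intervals. The lowest interval contributes $O(l^3)$ to $E[(x-\hat x)^2]$. Thus
\[
E[(x-\hat x)^2]=\tfrac13u^2l^2E[x^2]+o(l^2).
\]
The second derivative of $xy_\beta(x)$ in $x$ is $2i+O(l)$. So \eqref{e:Ahat} holds with $d=u^2/3$.

Consecutive values of $\hat x$ have ratio $\omega(1+O(l^2))$, except that the ratio of the lowest two tends to $2$. For $x>x'>0$, we have $y_\beta(x)/y_\beta(x')\ge x/x'$. With $\lambda=1+ul$, condition \eqref{e:sep} requires ratios of at least $\lambda/(2-\lambda)=1+2ul+O(l^2)$, so it holds for small $l$. The rulebook of Lemma~\ref{l:grade} then yields $\hat U=\hat\Phi(\beta)$. By \eqref{e:exp},
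\[
\hat U-U_J=iA_0l^2\Bigl(uu_0-\frac23u^2\Bigr)+o(l^2)=\tfrac38iA_0u_0^2l^2+o(l^2).
\]
Dividing by \eqref{e:UF} proves Part 3.

\end{document}
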